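# Inexact Halpern-type proximal point algorithm for tame nonconvex functionals and almost every anchor

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Halpern-type proximal point algorithm $x_{n+1}\in J_{\beta_n}(\alpha_nu+(1-\alpha_n)x_n+e_n)$, where $J_\beta$ is the proximal map of a nonconvex functional $\varphi$ that is lower semicontinuous and bounded below. We assume that $\varphi$ is tame, in a sense that covers semialgebraic and other definable functions on $\mathbb R^d$, and analytic semilinear energies with compact nonlinearity on a Hilbert space. Suppose that $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\|e_n\|/\alpha_n\to0$, $\inf\beta_n>0$ and $\sup\beta_{n+1}/\beta_n<\infty$, and that $\alpha_n/\beta_n$ is nonincreasing or satisfies a weaker regularity condition. We prove that, for every anchor $u$ outside a meagre null set depending only on $\varphi$, every bounded sequence of iterates converges strongly to a critical point. Errors tending to zero at any known rate, however slow, can therefore be tolerated. A semialgebraic example shows that, unlike in the convex case, the error criterion cannot be replaced by summability and the regularity condition cannot be dropped.

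**Keywords** Proximal point algorithm · prox-Tikhonov algorithm · Control conditions · Nonsummable errors · Strong convergence · Nonconvex functional · Kurdyka–Łojasiewicz inequality

**Mathematics Subject Classification** 47J25 · 90C26 · 49J52 · 14P10

## 1 Introduction

Throughout, $H$ is a separable real Hilbert space and $\varphi:H\to(-\infty,+\infty]$ is proper, lower semicontinuous and bounded below. We write $\xi\in\partial\varphi(x)$ when $\varphi(x)<\infty$ and
$$\varphi(y)\ge\varphi(x)+\langle\xi,y-x\rangle+o(\|y-x\|)\quad\text{as }y\to x.$$
The set of critical points is $F=\{x:0\in\partial\varphi(x)\}$. For $\beta>0$, the possibly multivalued proximal map is
$$J_\beta z=\operatorname*{argmin}_{y\in H}\Big\{\varphi(y)+\frac1{2\beta}\|y-z\|^2\Big\}.$$

If $\varphi$ is convex, then $J_\beta$ is the resolvent of the maximal monotone operator $\partial\varphi$. For such operators, Rockafellar [22] proved that the proximal point algorithm converges weakly when $F\ne\emptyset$, $\inf\beta_n>0$ and the errors are summable. Güler [13] showed that the convergence need not be strong. Following Halpern [14], Kamimura and Takahashi [16] and Xu [25] obtained strong convergence by introducing an *anchor* $u$:
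$$z_{n+1}=\alpha_nu+(1-\alpha_n)J_{\beta_n}z_n+e_n.\tag{1}$$
They assumed $\beta_n\to\infty$, summable errors, and the control conditions
$$\text{(C1)}\ \lim_{n\to\infty}\alpha_n=0,\qquad\text{(C2)}\ \sum_{n=0}^\infty\alpha_n=\infty.$$
The limit is the point of $F$ nearest to $u$. We work with the prox-Tikhonov form [26],
$$x_{n+1}\in J_{\beta_n}\big(\alpha_nu+(1-\alpha_n)x_n+e_n\big),\qquad n\ge0.\tag{2}$$
As noted in [5], the two forms are equivalent: the argument of $J_{\beta_n}$ in (2) satisfies (1) with the indices of $\alpha_n$ and $e_n$ shifted by one.

Boikanyo and Moroşanu [4,5] showed that the anchor also absorbs errors which are not summable. Their criterion is
$$\|e_n\|/\alpha_n\to0.\tag{3}$$
Since $\alpha_n$ may decrease as slowly as one likes, any errors tending to zero become admissible. In [5] they allowed bounded $\beta_n$, under conditions related to those of Lions [19] and Xu [26]. Wang and Cui [24] later reduced the requirements on the parameters to (C1), (C2) and $\liminf\beta_n>0$. All these results rest on monotonicity.

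Without convexity, convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz inequality, as in Attouch and Bolte [1]. That method proves that the sequence has finite length. Accordingly, its inexact versions keep a descent inequality [2,12] or require the perturbation to decay fast enough [15]. It does not apply to (2) under (3), where the length may be infinite even for $\varphi=0$. For persistent errors, Bolte, Le, Moulines and Pauwels [7] prove that inexact subgradient iterates approach a neighbourhood of the critical set.

Our aim is to show that the criterion (3) remains valid without convexity, provided that the anchor is chosen at random. We use the control condition
$$\text{(R)}\qquad\sup\Big\{\sum_{k=m}^n\beta_k\max_{k\le j\le n}\frac{\alpha_j}{\beta_j}\ :\ m\le n,\ \sum_{k=m}^n\alpha_k\le1\Big\}<\infty,$$
which holds, for example, when $\alpha_n/\beta_n$ is nonincreasing. Theorem 1 concerns tame functionals (Definition 1). It assumes (C1), (C2), (R), (3), $\inf\beta_n>0$ and $\sup\beta_{n+1}/\beta_n<\infty$, and states that, for almost every $u$, every bounded sequence generated by (2) converges strongly to a critical point. The exceptional set does not depend on the parameters, the errors or the starting point.

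For tame nonconvex functionals and bounded iterates, this answers the question raised in [4] and settled in [5] for monotone operators: whether strong convergence can be kept with bounded $\beta_n$ and errors that merely tend to zero (Corollary 1). We know of no earlier result of this kind.

Theorem 2 shows that two features of the convex theory are lost. For one semialgebraic function and an open set of anchors, summable errors can destroy convergence. For another open set of anchors, so can parameters violating (R), with no errors at all. Thus, of the two error criteria used in [5], the nonsummable one survives and Rockafellar's does not. In Sect. 4 we verify tameness for definable functions and for a class of analytic energies, and estimate the rate of convergence of $\varphi(x_n)$.

The proof shows that, on the slow time scale $\sum\alpha_n$, the iterates follow the gradient flow of $\frac12\|\cdot-u\|^2$ along the pieces of a stratification of $F$. Slow motion along a smooth, nondegenerate manifold of minimizers is known from Katzenberger [17] and, for a small constant Tikhonov parameter, from Boursier, Pesme and Dragomir [8]. Here $F$ may be singular and degenerate, and may contain saddle points. Nondegeneracy is replaced by a length estimate (Lemma 3) and Thom's condition. The use of limit curves and of Sard's theorem is adapted from [3,10], and the choice of a generic centre for the distance function comes from Morse theory [21, §6].

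## 2 Preliminaries

We write $y_k\to_\varphi x$ if $y_k\to x$ and $\varphi(y_k)\to\varphi(x)$. The word "tame" often means definable in an o-minimal structure. We use it in the following wider sense.

**Definition 1** The functional $\varphi$ is *tame* if it has these three properties.

**(H1)** The sets $\{y:\varphi(y)\le r,\ \|y\|\le r\}$ are compact.

**(H2)** For each $x\in F$ there are an open neighbourhood $U$, a number $\eta>0$ and a continuous concave function $\psi$ on $[0,\eta)$, with $\psi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
$$\psi'(|\varphi(y)-\varphi(x)|)\,\|\xi\|\ge1$$
whenever $y\in U$, $0<|\varphi(y)-\varphi(x)|<\eta$ and $\xi\in\partial\varphi(y)$.

**(H3)** The set $F$ is covered by countably many embedded submanifolds $M_i\subset H$, of finite dimension $d_i$ and class $C^{d_i+1}$, with the following property. If $x\in F\cap M_i$, $h\in T_xM_i$, $y_k\to_\varphi x$ and $\xi_k\in\partial\varphi(y_k)$, then $\langle\xi_k,h\rangle=o(\|\xi_k\|)$.

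Property (H1) ensures that $J_\beta z\neq\emptyset$. Property (H2) is the two-sided Kurdyka–Łojasiewicz inequality, and (H3) is a form of Thom's condition $(a_f)$. We fix the $M_i$ once and for all, and put
$$g_u(x)=\tfrac12\|x-u\|^2,\qquad\Sigma(u)=\bigcup_i\{x\in F\cap M_i:\ u-x\perp T_xM_i\}.$$
A Borel set is called *null* if it has measure zero for every nondegenerate Gaussian measure on $H$. In finite dimensions this means Lebesgue measure zero.

**Lemma 1** *For every $u$, the set $g_u(\Sigma(u))\subset\mathbb R$ has measure zero. There is a meagre null set $E\subset H$ such that $\Sigma(u)$ is countable for all $u\notin E$.*

*Proof* Each point of $\Sigma(u)$ is a critical point of some $g_u|_{M_i}$, so the first assertion is the Morse–Sard theorem.

Let $E$ be the set of $u$ for which some $g_u|_{M_i}$ with $d_i\ge1$ has a degenerate critical point. Nondegenerate critical points are isolated, so $\Sigma(u)$ is countable for $u\notin E$. The anchors with a degenerate critical point in a given compact subset of $M_i$ form a closed set. Hence $E$ is an $F_\sigma$ set.

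A nondegenerate Gaussian measure $\mu$ is a product of nondegenerate normal laws with respect to some orthonormal basis. Near any point of $M_i$, some $d_i$ of the coordinates in this basis form a chart, with inverse $k\mapsto\Gamma(k)$. Shifting the same coordinates of $u$ by $v\in\mathbb R^{d_i}$ changes $g_u(\Gamma(k))$ by $-v\cdot k$ plus a constant. The shifted function has a degenerate critical point only if $v$ is a critical value of the $C^1$ map $\nabla(g_u\circ\Gamma)$. Such $v$ form a set of measure zero by Sard's theorem. Countably many charts suffice, so Fubini's theorem gives $\mu(E)=0$. Since $\mu$ has full support, the $F_\sigma$ set $E$ has empty interior and is meagre. □

For the rest of this section, $\varphi$ is tame, $\{x_n\}$ is a bounded sequence generated by (2), and:

(i) $\alpha_n\in(0,1)$ satisfies (C1) and (C2);

(ii) $\|e_n\|/\alpha_n\to0$;

(iii) $\beta:=\inf_n\beta_n>0$, and $\beta_{n+1}\le B\beta_n$ for some $B\ge1$ and all $n$.

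We denote by $\omega$ the set of strong cluster points of $\{x_n\}$, and set
$$p_n=\alpha_n(u-x_n)+e_n,\qquad q_n=x_n+p_n-x_{n+1},\qquad\xi_n=q_n/\beta_n.$$
Then $\|p_n\|\le C_0\alpha_n$ for some $C_0>0$. The minimality of $x_{n+1}$ can be written as
$$\varphi(y)\ge\varphi(x_{n+1})+\langle\xi_n,y-x_{n+1}\rangle-\frac1{2\beta_n}\|y-x_{n+1}\|^2\quad\text{for all }y\in H.\tag{4}$$
In particular $\xi_n\in\partial\varphi(x_{n+1})$. The choice $y=x_n$ gives
$$\varphi(x_{n+1})+\frac{\|q_n\|^2}{2\beta_n}\le\varphi(x_n)+\frac{\|p_n\|^2}{2\beta_n}.\tag{5}$$

**Lemma 2** *The sequence $\{x_n\}$ is relatively compact, and $\varphi(x_n)$ converges to a real number $c$. Moreover, $\omega\subset F$ and $\varphi=c$ on $\omega$.*

*Proof* Comparing $x_{n+1}$ with one fixed point of the domain shows that $\varphi(x_{n+1})$ is bounded above. By (H1), the closure $Q$ of $\{x_n:n\ge1\}$ is compact.

The set $Z=\{x\in Q:x\in J_\beta x\}$ is closed and contained in $F$. For $x,x'\in Z$ we have $|\varphi(x)-\varphi(x')|\le\|x-x'\|^2/(2\beta)$. Hence (H2), with $\xi=0$, shows that $\varphi$ is locally constant on $Z$. Thus $\varphi(Z)$ is finite.

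Suppose that $\xi_n\to0$ and $x_{n+1}\to x$ along a subsequence. Lower semicontinuity and (4) with $y=x$, followed by (4) with arbitrary $y$, give
$$\varphi(x_{n+1})\to\varphi(x)\text{ along this subsequence, and }x\in Z.\tag{6}$$

If $\varphi(x_n)$ does not converge, choose $t\notin\varphi(Z)$ strictly between its lower and upper limits. There are infinitely many $n$ with $\varphi(x_n)\le t<\varphi(x_{n+1})$. Along these indices, (5) gives $\|q_n\|\le\|p_n\|\to0$ and $\varphi(x_{n+1})\to t$. Then (6) yields $t\in\varphi(Z)$, a contradiction.

So $\varphi(x_n)$ converges. Now (5) gives $\beta_n\|\xi_n\|^2\to0$, and (6) applies to every cluster point. □

Put $r_n=\varphi(x_n)-c$. Cover $\omega$ by finitely many of the neighbourhoods in (H2), and let $\psi$ be the sum of the corresponding functions. For all large $n$,
$$\psi'(|r_{n+1}|)\,\|\xi_n\|\ge1\quad\text{if }r_{n+1}\ne0.\tag{7}$$
The sequence $\{r_n\}$ need not be monotone and may change sign infinitely often. We therefore modify the argument of [1] by truncating $\psi'$ according to the size of the perturbation.

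**Lemma 3** *We have $x_{n+1}-x_n\to0$. There is a sequence $\eta_m\to0$ such that, for all large $m$ and all $n\ge m$,*
$$\sum_{k=m}^n\|q_k\|\le10BC_0\sum_{k=m}^n\beta_k\max_{k\le j\le n}\frac{\alpha_j}{\beta_j}+\eta_m.\tag{8}$$

*Proof* For $w>0$ and small $|r|$, define
$$\theta_w(t)=\min\{\psi'(|t|),1/w\}\quad(t\neq0),\qquad\Theta_w(r)=\int_0^r\theta_w(t)\,dt.$$
The function $\Theta_w$ is odd and increasing, and $|\Theta_w(r)|\le\psi(|r|)$.

Let $k$ be large, let $w\ge C_0\alpha_k/\beta_k$, and put $D=\Theta_w(r_k)-\Theta_w(r_{k+1})$. By (5),
$$r_k-r_{k+1}\ge\tfrac12\beta_k(\|\xi_k\|^2-w^2).$$
Since $0\le\theta_w\le1/w$, it follows that $D+\beta_kw/2\ge0$. There are three cases.

- If $\|\xi_k\|\le2w$, then $\|q_k\|\le2\beta_kw$.
- If $\|\xi_k\|\le\|\xi_{k-1}\|/(2B)$, then $\|q_k\|\le\frac12\|q_{k-1}\|$.
- Otherwise $r_k-r_{k+1}\ge\frac38\beta_k\|\xi_k\|^2>0$. On $[r_{k+1},r_k]$ we have $|t|\le\max\{|r_k|,|r_{k+1}|\}$. Concavity and (7) give $\theta_w(t)\ge1/(2B\|\xi_k\|)$ there, so $\|q_k\|\le6BD$.

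In every case $\|q_k\|\le\frac12\|q_{k-1}\|+2\beta_kw+6B(D+\beta_kw/2)$. Therefore
$$\|q_k\|\le\tfrac12\|q_{k-1}\|+5B\beta_kw+6B\big(\Theta_w(r_k)-\Theta_w(r_{k+1})\big).\tag{9}$$
Taking $w=C_0\alpha_k/\beta_k$ gives $\|q_k\|\le\frac12\|q_{k-1}\|+o(1)$. Hence $q_k\to0$, and $x_{k+1}-x_k=p_k-q_k\to0$.

Now fix $m\le n$ and put $w_k=C_0\max_{k\le j\le n}\alpha_j/\beta_j$ and $\bar r_m=\sup_{k\ge m}|r_k|$. Since $w_k\le w_{k-1}$, we have $\theta_{w_k}\ge\theta_{w_{k-1}}$, and so
$$\Theta_{w_k}(r_k)-\Theta_{w_{k-1}}(r_k)\le\Theta_{w_k}(\bar r_m)-\Theta_{w_{k-1}}(\bar r_m),\qquad m<k\le n.$$
The right-hand sides telescope to at most $\psi(\bar r_m)$. Adding the two end terms, we get
$$\sum_{k=m}^n\big(\Theta_{w_k}(r_k)-\Theta_{w_k}(r_{k+1})\big)\le3\psi(\bar r_m).$$
Summing (9) with $w=w_k$ gives (8), with $\eta_m=\|q_{m-1}\|+36B\psi(\bar r_m)$. □

Let $N(m)$ be the largest $n$ with $\sum_{k=m}^{n-1}\alpha_k\le1$. By (C1) and (C2), $N(m)$ is finite and $\sum_{k=m}^{N(m)-1}\alpha_k\to1$.

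**Lemma 4** *Assume also* (R). *Let $m_j\to\infty$ and $x_{m_j}\to x$. Then*

(a) $\limsup_{j\to\infty}\max_{m_j\le k\le N(m_j)}g_u(x_k)\le g_u(x)$;

(b) *if $\liminf_{j\to\infty}g_u(x_{N(m_j)})\ge g_u(x)$, then $x\in\Sigma(u)$.*

*Proof* We may pass to subsequences freely. By (8) and (R), there is a constant $L$ such that, for large $j$,
$$\sum_{k=m_j}^{N(m_j)-1}(\alpha_k+\|q_k\|)\le L.$$
Divide $[0,1]$ into consecutive intervals $I_k$, $m_j\le k<N(m_j)$, with lengths proportional to $\alpha_k+\|q_k\|$. On $I_k$, let $\gamma_j$ run affinely from $x_k$ to $x_{k+1}$, and put
$$a_j=\alpha_k/|I_k|,\qquad b_j=q_k/|I_k|.$$
Then $0\le a_j\le L$, $\|b_j\|\le L$ and $\int_0^1a_j\to1$. By (ii) and Lemma 3,
$$\gamma_j'=a_j(u-\gamma_j)-b_j+o(1)$$
uniformly almost everywhere. The curves $\gamma_j$ are thus uniformly Lipschitz, and their distance from the compact set $\omega$ tends to zero uniformly.

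After passing to a subsequence, $\gamma_j$ converges uniformly to a Lipschitz curve $\gamma:[0,1]\to\omega$, while $a_j$ and $b_j$ converge weakly in $L^2$ to $a$ and $b$. We have
$$\gamma(0)=x,\qquad\gamma'=a(u-\gamma)-b,\qquad a\ge0,\qquad\int_0^1a=1.\tag{10}$$

For $s\in[0,1]$, take the least $i$ with $\gamma(s)\in M_i$, and let $P(s)$ be the orthogonal projection onto $T_{\gamma(s)}M_i$. The map $P$ is Borel measurable, because each $M_i$ is $\sigma$-compact and has continuous tangent spaces.

*Claim: $P\gamma'=\gamma'$ and $Pb=0$ almost everywhere.* All but countably many points of $\gamma^{-1}(M_i)$ are accumulation points of that set. At any such point where $\gamma$ is differentiable, $\gamma'$ is tangent to $M_i$. This proves the first identity.

For the second, fix $s$. The vector $b_j(s)$ is a positive multiple of some $\xi_k\in\partial\varphi(x_{k+1})$, where $k$ depends on $j$. By Lemmas 2 and 3, these points satisfy $x_{k+1}\to_\varphi\gamma(s)\in F$. Since $\|b_j(s)\|\le L$ and $P(s)$ has finite rank, (H3) gives $P(s)b_j(s)\to0$. By dominated convergence, $Pb_j\to0$ in $L^2$. As $Pb_j$ converges weakly to $Pb$, the claim follows.

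Applying $P$ to the differential equation in (10), we obtain
$$\gamma'=aP(u-\gamma),\qquad(g_u\circ\gamma)'=-a\|P(u-\gamma)\|^2\quad\text{a.e.}$$
So $g_u\circ\gamma$ is nonincreasing, which proves (a).

In case (b), $g_u\circ\gamma$ is constant, so $aP(u-\gamma)=0$ almost everywhere. Then $\gamma\equiv x$ and $P$ is constant. Since $\int_0^1a=1$, we get $P(u-x)=0$, and hence $x\in\Sigma(u)$. □

## 3 Main results

**Theorem 1** *Assume that $\varphi$ is tame, and let $E$ be the meagre null set of Lemma 1. Let $u,x_0\in H$, and let $\{x_n\}$ be a bounded sequence generated by* (2), *where* (i) *$\alpha_n\in(0,1)$ satisfies* (C1) *and* (C2), (ii) *$\|e_n\|/\alpha_n\to0$,* (iii) *$\inf\beta_n>0$ and $\sup\beta_{n+1}/\beta_n<\infty$, and* (iv) *condition* (R) *holds.*

(a) *For every $u$, the sequence $\|x_n-u\|$ converges, and the cluster points of $\{x_n\}$ form a nonempty compact connected subset of $\Sigma(u)$.*

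(b) *If $u\notin E$, then $\{x_n\}$ converges strongly to a point $x^*$ of the countable set $\Sigma(u)\subset F$, and $\varphi(x_n)\to\varphi(x^*)$.*

*Proof* Suppose that $g_u(x_n)$ does not converge. By Lemma 1, we can choose $t<t'$ strictly between its lower and upper limits, with $t\notin g_u(\Sigma(u))$. There are indices $m_j<m_j'$, with $m_j\to\infty$, such that
$$g_u(x_{m_j})\le t,\qquad g_u(x_k)>t\ \text{ for }m_j<k\le m_j',\qquad g_u(x_{m_j'})\ge t'.$$
By Lemma 2 we may assume that $x_{m_j}\to x$. Since $x_{n+1}-x_n\to0$, we have $g_u(x)=t$.

Lemma 4(a) shows that $N(m_j)<m_j'$ for large $j$, so $g_u(x_{N(m_j)})>t$. Lemma 4(b) then gives $x\in\Sigma(u)$, contrary to the choice of $t$.

Thus $g_u(x_n)$ converges. The hypothesis of Lemma 4(b) now holds along every convergent subsequence, so $\omega\subset\Sigma(u)$. The cluster set of a relatively compact sequence with $x_{n+1}-x_n\to0$ is compact and connected. This proves (a).

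If $u\notin E$, then $\omega$ is a countable connected metric space, hence a single point. Together with Lemma 2, this proves (b). □

*Remark 1* Put $\varepsilon_n=\alpha_n/\beta_n$. Condition (R) holds if, for some $K$, we have $\varepsilon_j\le K\varepsilon_k$ whenever $k\le j$ and $\sum_{i=k}^j\alpha_i\le1$. This covers two situations.

- The sequence $\varepsilon_n$ lies within a constant factor of a nonincreasing sequence. For example, $\alpha_n$ may be nonincreasing, with $\beta_n$ nondecreasing or varying arbitrarily between two positive constants. The oscillating $\alpha_n$ of [5, Remark 7] is also allowed with such $\beta_n$.
- We have $\varepsilon_{n+1}\le(1+K'\alpha_n)\varepsilon_n$ for some $K'$. This follows from Xu's condition $\alpha_n^{-1}(1-\varepsilon_n/\varepsilon_{n+1})\to0$ [26]. For constant $\beta_n$ it also follows from Lions' condition $(\alpha_{n+1}-\alpha_n)/\alpha_{n+1}^2\to0$ [19].

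*Remark 2* Boundedness is automatic if $\varphi(y)/\|y\|^2\to\infty$ as $\|y\|\to\infty$, and in particular if $\varphi$ has bounded domain. Indeed, comparison with a fixed point of the domain gives $\varphi(x_{n+1})\le C+\|x_n\|^2/\beta$. Since $\varphi(y)\ge2\|y\|^2/\beta-C'$, we obtain $\|x_{n+1}\|^2\le\frac12\|x_n\|^2+C''$.

As in [5, Remark 8], the parameters can be fitted to the errors.

**Corollary 1** *Assume that $\varphi$ is tame and $u\notin E$. Let $\beta_n$ lie between two positive constants, let $0\le\delta_n\to0$, and put*
$$\alpha_n=\min\Big\{\frac12,\ \Big(\frac1{n+1}+\sup_{k\ge n}\delta_k\Big)^{1/2}\Big\}.$$
*If $\|e_n\|\le\delta_n$ for all $n$, then every bounded sequence generated by* (2) *converges strongly to a critical point of $\varphi$.*

*Proof* The sequence $\alpha_n$ is nonincreasing and satisfies (C1) and (C2). Also $\delta_n/\alpha_n\le\sqrt{\delta_n}$ for large $n$. Apply Remark 1 and Theorem 1. □

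The exceptional set cannot be removed.

*Example 1* Let $\varphi$ be the indicator function of the unit circle in $\mathbb R^2$, with $u=0$, $\beta_n=1$ and $\alpha_n=1/(n+2)$. Start on the circle. Let $e_n$ be $x_n$ rotated by $\pi/2$ and multiplied by $\delta_n=\alpha_n/\ln(n+2)$. The polar angle increases by $\arctan(\delta_n/(1-\alpha_n))$ at step $n$. These increments tend to zero and have infinite sum, so every point of the circle is a cluster point.

For convex $\varphi$ with $F\neq\emptyset$, one may omit (R), and one may replace (ii) by $\sum\|e_n\|<\infty$. Neither change is possible in Theorem 1. The function in the next result is tame by Theorem 3 below.

**Theorem 2** *There is a semialgebraic function $\varphi$ on $\mathbb R^3$, continuous on its compact domain, with the following properties. Write $u=(u_1,u_2,u_3)$.*

(a) *Let $u_1<1$, $u_2<0$ and $\beta_n=1$, and let $\alpha_n\in(0,1)$ be any sequence satisfying* (C1) *and* (C2). *There are a starting point and errors with $\sum\|e_n\|<\infty$ for which* (2) *generates a divergent sequence.*

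(b) *Let $u_1<1$, $u_2>0$, $u_3>0$ and $e_n=0$. There are a starting point, a sequence $\alpha_n\in(0,1)$ satisfying* (C1) *and* (C2), *and a sequence $\beta_n\in\{1,10\}$, all depending on $u$, for which* (2) *generates a divergent sequence.*

*Proof* Consider the two sheets
$$D_j=\{(t,s,js^3):1\le t\le2,\ 0\le s\le\tfrac12\},\qquad j=0,1,$$
which meet along $S=[1,2]\times\{(0,0)\}$. Put
$$\varphi=-ts^6/10\ \text{ on }D_0,\qquad\varphi=s^6/10\ \text{ on }D_1,\qquad\varphi=+\infty\ \text{ elsewhere}.$$
Changing sheets will require a perturbation of order $s^3$, whereas going out on one sheet and back on the other will advance $t$ by an amount of order $s^2$.

*Step 1: a single step.* Fix $K\ge1$. Let $x=(t,s,js^3)\in D_j$ with $s>0$ small, and let $b\in\{1,10\}$. Let $p=(p^1,p^2,p^3)$ satisfy $\|p\|\le Ks^3$, and let $x^+\in J_b(x+p)$ have first coordinates $t^+,s^+$. Constants in $O(\cdot)$ depend only on $K$ and, in Steps 3 and 4, on $u$.

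Comparison with $x$ gives
$$\|x^+-x-p\|^2\le\|p\|^2+2s^6+4(s^+)^6.$$
So $d=\|x^+-x\|$ satisfies $d\le(2K+2)s^3+2(s^+)^3$. Since $2(s^+)^3\le(s+d)/2$, we obtain first $d\le2s$, and then
$$x^+-x=O(s^3).\tag{11}$$

For $l\in\{0,1\}$, the proximal objective at $(t^+,s^+,l(s^+)^3)$ equals a term independent of $l$ plus
$$s^6\Big[c_l+\frac1{2b}\Big(l-j-\frac{p^3}{s^3}\Big)^2+O(s^2)\Big],\qquad c_0=-\frac t{10}\in\Big[-\frac15,-\frac1{10}\Big],\quad c_1=\frac1{10}.$$
Comparing the two values gives the following rules for small $s$.

(S1) If $b=1$ and $|p^3|\le s^3/10$, then $x^+\in D_j$.

(S2) If $b=1$ and $p^3=(l-j)s^3$ with $l\ne j$, then $x^+\in D_l$.

(S3) If $b=10$, $j=1$ and $|p^3|\le s^3/10$, then $x^+\in D_0$.

Let $\Pi$ be the projection onto $[1,2]$. If $b=1$ and $\|p\|\le Ks^5$, then (S1), (11) and the first-order conditions on the sheet give
$$t^+=\Pi\big(t+p^1+\tfrac1{10}s^6+O(s^8)\big),\quad s^+=s+p^2+\tfrac35ts^5+O(s^7)\quad\text{on }D_0,\tag{12}$$
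$$t^+=\Pi(t+p^1),\quad s^+=s+p^2-\tfrac35s^5+O(s^7)\quad\text{on }D_1.\tag{13}$$
Here $p^1,p^2,p^3$ always denote the coordinates of $p$. Call a step *quiet* if $b=1$ and $\|p\|\le s^7$. Call it a *switch* if it is of type (S2) or (S3).

*Step 2: an excursion of scale $\sigma$.* Let $\sigma>0$ be small, and start on $D_1$ with $t=1$ and $\sigma/2\le s\le5\sigma$. A cycle consists of quiet steps until $s\le\sigma$, a switch to $D_0$, quiet steps until $s\ge2\sigma$, and a switch to $D_1$.

By (11)–(13), $s$ stays in $[\sigma/3,5\sigma]$ and a cycle has $O(\sigma^{-4})$ steps. While $t\le7/4$, a quiet step on $D_0$ raises $s$ by at most $2s^5$ and raises $t$ by at least $s^6/20$. The run on $D_0$ therefore raises $t$ by an amount between two positive multiples of $\sigma^2$. The run on $D_1$ and the two switches change $t$ by only $O(\sigma^3)$.

Repeat the cycle until it ends with $t\ge3/2$. This excursion has $O(\sigma^{-2})$ switches and $O(\sigma^{-6})$ steps. It ends on $D_1$ with $s=2\sigma+O(\sigma^3)$.

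*Step 3: proof of* (a). Suppose that $x=(t,0,0)$, $p^2\le0$ and $|p^3|\le1/2$. For $s'>0$, the objective defining $J_1(x+p)$ is larger at $(t',s',l(s')^3)$ than at $(t',0,0)$ by at least
$$\tfrac12(s')^2-\tfrac12(s')^3-\tfrac15(s')^6>0.$$
Hence $J_1(x+p)=\{(\Pi(t+p^1),0,0)\}$. For large $n$ and $e_n=0$, an iterate in $S$ therefore stays in $S$. By (C2) and $u_1<1$, it reaches $(1,0,0)$ in finitely many steps and remains there.

Start at $(1,0,0)$, and use finitely many errors to stay there until $n$ is large. Take $\sigma=2^{-i}$ for successive large $i$, and proceed as follows. Wait at $(1,0,0)$ until $\sup_{k\ge n}\alpha_k\le\sigma^7$. Apply the perturbation $p=(0,\sigma,\sigma^3)$, which has the same result as a step from $(1,\sigma,\sigma^3)$ with $p=0$. Perform an excursion of scale $\sigma$, with $p=0$ in quiet steps and $p=(0,0,\pm s^3)$ in switches. Return to $S$ with $p=(0,-s,-s^3)$, and then to $(1,0,0)$ with zero errors.

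A prescribed perturbation $p$ is produced by the error $e_n=p-\alpha_n(u-x_n)$. The total error at scale $\sigma$ is
$$O(\sigma)+O(\sigma^{-2}\sigma^3)+O(\sigma^{-6}\sigma^7)=O(\sigma).$$
So the errors are summable, while $t=1$ and $t\ge3/2$ both occur infinitely often.

*Step 4: proof of* (b). Now $p=\alpha_n(u-x_n)$. For small $s$, an excursion can be performed with the following parameters:

- $(\alpha_n,\beta_n)=(s^8,1)$ for quiet steps;
- $(\alpha_n,\beta_n)=(s^8,10)$ for switches to $D_0$;
- $(\alpha_n,\beta_n)=(s^3/u_3,1)$ for switches to $D_1$.

After the excursion, take $\beta_n=1$ and $\alpha_n=\frac35s^5/(u_2-s)$ until $t=1$. By (13), as long as $\sigma\le s\le3\sigma$, each such step changes $s$ by $O(\sigma^7)$. It either reaches $t=1$ or lowers $t$ by at least $\alpha_n(1-u_1)$. The return thus takes $O(\sigma^{-5})$ steps and ends on $D_1$ with $s=2\sigma+O(\sigma^2)$. This is an admissible starting point for an excursion of scale $\sigma/2$.

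Start at $(1,\sigma,\sigma^3)$ with $\sigma$ small, and repeat with the scales $\sigma,\sigma/2,\sigma/4,\dots$ Then (C1) holds. Each return contributes at least $1/(2(2-u_1))$ to $\sum\alpha_n$, so (C2) holds. Again $t=1$ and $t\ge3/2$ both occur infinitely often. □

*Remark 3* The sequences in Theorem 2 accumulate at critical points which are not local minimizers. We do not know whether (R) can be dropped, or summable errors admitted, when all cluster points are local minimizers. Also, Theorem 1 does not contain the convex results of [5,24], which require none of (H1)–(H3).

## 4 The case when $\varphi$ is definable or analytic

"Definable" refers to a fixed o-minimal structure on the real field; see [11]. Semialgebraic functions are definable in every such structure. There is also a structure containing the exponential function and all restrictions of analytic functions to compact balls.

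We use two published facts.

- Let $f$ be lower semicontinuous and definable on $\mathbb R^d$. By [6, Corollary 9 and Theorem 14], $f$ has finitely many critical values. Moreover, there are $\rho>0$, a continuous definable $\chi:[0,\infty)\to(0,\rho)$, and a continuous, strictly increasing definable $\psi$ on $[0,\rho)$, of class $C^1$ on $(0,\rho)$ and with $\psi(0)=0$, such that
$$\psi'(|f(y)|)\|\xi\|\ge1\quad\text{if }0<|f(y)|\le\chi(\|y\|)\text{ and }\xi\in\partial f(y).\tag{14}$$
- For every $l$, a definable set has a finite definable $C^l$ Whitney stratification compatible with any given definable subset [11]. In particular, if points $z_k$ of a stratum $X$ converge to a point $z$ of a stratum $Y$, then each vector of $T_zY$ is a limit of vectors of $T_{z_k}X$.

Thom's condition for continuous definable functions is due to Loi [20]. We derive the version we need from (14), using an idea of Kurdyka and Parusiński [18].

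**Theorem 3** *Assume that $H=\mathbb R^d$ and that $\varphi$ is proper, lower semicontinuous, bounded below and definable. Then $\varphi$ is tame. The $M_i$ can be chosen so that $E$ is definable of dimension less than $d$, and so that, for $u\notin E$, the set $\Sigma(u)$ is finite with cardinality bounded independently of $u$.*

*Proof* Property (H1) is clear. Fix one of the finitely many critical values $c$, and apply (14) to $f=\varphi-c$. Near zero, the definable function $\psi'$ is positive and monotone. If it is nondecreasing, we may replace $\psi$ by a linear function. After shrinking $\rho$ and $\chi$, we may thus assume that $\psi$ is concave with $\psi'>0$. This proves (H2).

Extend $\psi$ as an odd function. Take a $C^{d+1}$ Whitney stratification of
$$\{(y,\psi(f(y))):|f(y)|<\chi(\|y\|)\}$$
compatible with $\mathbb R^d\times\{0\}$. The strata in this hyperplane have the form $M\times\{0\}$. We take these manifolds $M$, for all critical values $c$, as the $M_i$.

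Let $x\in F\cap M$, $h\in T_xM$, $y_k\to_\varphi x$ and $\xi_k\in\partial\varphi(y_k)$. As there are finitely many strata, we may assume that the points $(y_k,\psi(f(y_k)))$ lie in a single stratum $X$. Choose tangent vectors $(h_k,\lambda_k)$ to $X$ at these points, converging to $(h,0)$. Apply the subgradient inequality along a curve in $X$ with this tangent, in both directions.

If $X$ lies in the hyperplane, we get $\langle\xi_k,h_k\rangle=0$. Otherwise we get $\langle\xi_k,h_k\rangle=\lambda_k/\psi'(|f(y_k)|)$. In both cases, using (14) in the second,
$$|\langle\xi_k,h\rangle|\le\big(|\lambda_k|+\|h-h_k\|\big)\|\xi_k\|.$$
This proves (H3).

The $M_i$ are definable and finite in number. Hence $E$ is definable and, being null, has dimension less than $d$. The sets $\Sigma(u)$ form a definable family. Its countable members are finite, and the finite members of a definable family have bounded cardinality. □

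In infinite dimensions we use the Lyapunov–Schmidt reduction. The verification of (H2) below is the classical Łojasiewicz–Simon argument [9,23]. We include it because the same estimates give (H3).

**Theorem 4** *Let $V$ be a Hilbert space, densely and compactly embedded in $H$. Let $G:V\to\mathbb R$ be real analytic, bounded below and weakly sequentially continuous, with $G''(y):V\to V^*$ compact for every $y$. Put $\varphi(y)=\frac12\|y\|_V^2+G(y)$ on $V$, and $\varphi=+\infty$ on $H\setminus V$. Then $\varphi$ is tame, and the convergence in Theorem 1*(b) *holds in $V$.*

*Proof* The sublevel sets are bounded and weakly sequentially closed in $V$, hence compact in $H$. This gives lower semicontinuity and (H1). If $y_l\to_\varphi x\in V$, then $y_l\rightharpoonup x$ in $V$ and $\|y_l\|_V\to\|x\|_V$, so $y_l\to x$ in $V$. This proves the last assertion, and allows us to work in neighbourhoods in $V$. Note also that $\xi\in\partial\varphi(y)$ implies $\varphi'(y)v=\langle\xi,v\rangle$ for all $v\in V$.

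Fix $x\in F$. Identifying $V^*$ with $V$, the operator $\varphi''(x)$ is a self-adjoint compact perturbation of the identity. Its kernel $V_0$ is finite-dimensional, and it is invertible on the orthogonal complement $V_1$ of $V_0$ in $V$. The implicit function theorem gives an analytic map $\Gamma$, defined near $0\in V_0$, such that
$$\Gamma(0)=x,\qquad\Gamma(k)-x-k\in V_1,\qquad\varphi'(\Gamma(k))|_{V_1}=0.$$
On a small ball, $\Gamma$ is an embedding into $H$. Every $y$ near $x$ in $V$ has a unique representation $y=\Gamma(k)+z$ with $z\in V_1$.

Put $\Phi(k,z)=\varphi(\Gamma(k)+z)$ and $f(k)=\Phi(k,0)$. We have $\partial_z\Phi(k,0)=0$ for all $k$, and $\partial_z^2\Phi(0,0)$ is invertible. Hence, near $(0,0)$,
$$\Phi=f(k)+O(\|z\|_V^2),\qquad\partial_k\Phi=f'(k)+O(\|z\|_V^2),\qquad\|z\|_V\le C\|\partial_z\Phi\|.\tag{15}$$
It follows that
$$\|z\|_V+\|f'(k)\|\le C\|\xi\|\quad\text{for }\xi\in\partial\varphi(y).\tag{16}$$
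Łojasiewicz's inequality for the analytic function $f$ gives $|f(k)-f(0)|^\nu\le C\|f'(k)\|$ for some $\nu\in[\frac12,1)$. With (15) and (16), this yields $|\varphi(y)-\varphi(x)|^\nu\le C\|\xi\|$, which is (H2).

Apply Theorem 3 to $f$ on a small closed ball, extended by $+\infty$. Let $N_i$ be the intersections of the resulting manifolds with the open ball. By (16), the manifolds $\Gamma(N_i)$ cover $F$ in a neighbourhood of $x$ in $V$.

Let $\Gamma(k_0)\in F$ with $k_0\in N_i$, so that $f'(k_0)=0$, and let $v\in T_{k_0}N_i$. Suppose that $y_l=\Gamma(k_l)+z_l\to_\varphi\Gamma(k_0)$ and $\xi_l\in\partial\varphi(y_l)$. By (15), (16) and (H3) for $f$,
$$\langle\xi_l,\Gamma'(k_l)v\rangle=f'(k_l)v+O(\|z_l\|_V^2)=o(\|\xi_l\|).$$
Since $\Gamma'(k_l)v\to\Gamma'(k_0)v$, the manifolds $\Gamma(N_i)$ have the property required in (H3). Finally, the compact embedding makes $V$ separable, so countably many such neighbourhoods cover $F$. □

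*Example 2* Let $\Omega\subset\mathbb R^d$, $d\le3$, be bounded and open, and let $H=L^2(\Omega)$, $V=H_0^1(\Omega)$ and $\lambda>0$. The Allen–Cahn energy
$$\varphi(y)=\int_\Omega\Big(\frac12|\nabla y|^2+\lambda(1-y^2)^2\Big)$$
satisfies the hypotheses of Theorem 4, because $V$ embeds compactly in $L^4(\Omega)$. Remark 2 also applies. With the parameters and errors of Corollary 1, and for almost every $u\in L^2(\Omega)$, every sequence generated by (2) therefore converges in $H_0^1(\Omega)$ to an equilibrium.

We close with a rate for the values. For convex $\varphi$, constant $\beta_n$ and $\alpha_n=1/(n+2)$, the estimate of [5, Theorem 7] is $O((\ln n)/n)$ at averaged iterates. For tame $\varphi$ and the same parameters, the next result gives $o(1/n)$ at the iterates themselves, measured from the limiting critical value.

**Theorem 5** *Assume that $\varphi$ is tame, that conditions* (i)–(iii) *of Theorem 1 hold, and that $\alpha_n$ is nonincreasing. Let $u\in H$ be arbitrary, let $\{x_n\}$ be a bounded sequence generated by* (2), *and put $c=\lim\varphi(x_n)$. Then*
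$$|\varphi(x_n)-c|=o\big(\alpha_{\lfloor n/2\rfloor}+1/n\big).$$

*Proof* Fix $\eta>0$. Concavity gives $t\psi'(t)\le\psi(t)$, so (7) implies $|r_{k+1}|\le\eta\|\xi_k\|$ for large $k$. Let $m$ be large, and put $\rho=2C_0\eta\alpha_m/\beta$ and $a=3\beta/(8\eta^2)$. For $k\ge m$, (5) gives $r_{k+1}\le r_k+\rho$. If $|r_{k+1}|\ge\rho$, then $\|q_k\|\ge2\|p_k\|$, and (5) gives
$$r_k\ge r_{k+1}+ar_{k+1}^2.\tag{17}$$

Suppose that $r_n<-2\rho$ for some $n\ge m$. Then $r_{n+1}<-\rho$, so $r_{n+1}\le r_n$ by (17). By induction, this contradicts $r_k\to0$. Hence $r_n\ge-2\rho$.

Suppose next that $n>m$ and $r_n\ge\rho$. Backward induction shows that (17) holds, with positive terms, for $m\le k<n$. For large $m$ we have $ar_{k+1}\le1$, and so
$$\frac1{r_{k+1}}-\frac1{r_k}\ge\frac a{1+ar_{k+1}}\ge\frac a2.$$
Thus $r_n\le2/(a(n-m))$.

Taking $m=\lfloor n/2\rfloor$, we obtain for large $n$
$$|r_n|\le\frac{4C_0\eta}{\beta}\,\alpha_{\lfloor n/2\rfloor}+\frac{32\eta^2}{3\beta n}.$$
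Since $\eta$ is arbitrary, the proof is complete. □
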